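# Without the Triangle Inequality, Min-Cost Dynamic Stochastic Matching Is NP-Hard to Approximate Within $\exp(n^{1-\varepsilon})$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Aouad and Sarıtaç gave a 3-approximation for minimum-cost dynamic matching with Poisson arrivals and exponential sojourn times. It requires that the costs satisfy the triangle inequality and that all agents abandon at the same rate. Markets governed by compatibility rather than distance violate the first requirement. We ask how much of the guarantee survives without it.

Consider bipartite markets with $n$ types, in which all arrival and abandonment rates equal one and the cost is the rate of lost customers. Never matching anyone is an $(n+1)e^n$-approximation. We prove that, for every $\varepsilon>0$, it is NP-hard to approximate the optimal cost within a factor $\exp(n^{1-\varepsilon})$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time policy attains this ratio after a polynomial warm-up period. Under the Almost-Exponential Time Hypothesis, even the logarithm of the optimal cost cannot be approximated in polynomial time within a factor $2^{(\log n)^{1-\varepsilon}}$. To our knowledge, hardness was previously known only for a constant factor.

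*Key words:* dynamic matching; hardness of approximation; abandonment; large deviations; dense subgraphs.

## 1. Introduction

Many matching platforms are judged by the demand they fail to serve. A blood bank with ample donations fills nearly every request, and what separates a good allocation rule from a poor one is how often a shortage occurs. Guarantees on the number of matches say little here. Two policies that serve 99.9% and 99.9999% of the requests earn almost the same reward, but their costs differ by a factor of a thousand.

Aouad and Sarıtaç (2022) study both objectives in a model where agents arrive by Poisson processes and abandon after exponential times. For rewards, they obtain a constant-factor approximation on every instance. For costs, their Theorem 1 gives a 3-approximation under two assumptions: the triangle inequality and a common abandonment rate. The triangle inequality is natural for car-pooling, but it fails when pairs are simply compatible or incompatible. One might hope that it is an artifact of the analysis, or that removing it costs only a logarithmic or polynomial factor.

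We show that removing it costs an almost exponential factor, even when the second assumption is kept. The worst-case ratio of every efficient algorithm is then nearly that of the policy that never makes a match.

### 1.1. Preview of main results

All our lower bounds hold on *unit instances*. A unit instance is a bipartite graph on $n$ supplier and customer types. Every arrival rate and abandonment rate is one, and the objective is the rate at which customers abandon.

**A nearly tight threshold.** Never matching is an $(n+1)e^n$-approximation (Lemma 1). Theorem 1 shows that it is NP-hard to estimate the optimal cost $c^*$ within a factor $\exp(n^{1-\varepsilon})$. In particular, no polynomial-time computable benchmark has a smaller gap unless $\mathrm P=\mathrm{NP}$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the same ratio is out of reach for efficient policies that must meet their guarantee after a polynomial warm-up.

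**The loss exponent.** When $c^*$ is exponentially small, one might settle for a policy of cost $\sqrt{c^*}$, or even $(c^*)^{0.01}$. Let $R(n)=2^{(\log n)^{1-\varepsilon}}$. Theorem 2 shows that $\ln(1/c^*)$ cannot be estimated within a factor $R(n)$ under the Almost-Exponential Time Hypothesis (Almost-ETH). Under the randomized form of that hypothesis, no efficient policy guarantees cost $(c^*)^{1/R(n)}$ after a polynomial warm-up.

**A density linear program.** The optimal cost is never zero, so the usual device of separating zero from positive cost is unavailable. We work instead with the probabilities of rare shortages. From any hypergraph we build a market in which a vertex set is exposed to fluctuations whose variance is proportional to its number of hyperedges. Its spare supply is proportional to its number of vertices. Each set therefore needs a safety stock proportional to its density. We prove that $\ln(1/c^*)$ is, up to a small relative error, inversely proportional to the value of the resulting covering program. Moreover, the mean queue lengths of any good policy nearly solve that program.

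### 1.2. Related literature

**Dynamic matching with abandonment.** For reward maximization, Arnosti et al. (2026) obtain half of the omniscient benchmark in polynomial time. AmaniHamedani et al. (2025) minimize matching costs subject to a throughput target, and give a bi-criteria approximation scheme for a constant number of queues. Both guarantees allow some fraction of the throughput to be lost, so neither conflicts with our results.

**Computational hardness.** The closest work is that of Yan and Varma (2026). They prove that the optimal throughput is NP-hard to approximate within a small constant, even with unit abandonment rates. Their bounds also give a constant-factor gap for the rate of lost customers, which in their instances is a fixed fraction of the arrival rate. Our construction shares three ingredients with theirs: supplier types for vertices, customer types for edges, and a flexible customer type that limits the total inventory. Their results on policies, like ours, require convergence in polynomial time. The exponential gap comes from new ingredients: dedicated suppliers in near-critical load, and a sharp analysis of exponentially rare losses. For hardness in other models, see Papadimitriou and Tsitsiklis (1999) on queueing networks and Papadimitriou et al. (2024) on finite-horizon online matching.

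**Large deviations in queueing networks.** Banerjee et al. (2018) study closed networks without supplier abandonment. They express the best decay rate of lost demand through a max-min problem over subsets of locations, and attain it with Scaled MaxWeight policies. Their analysis builds on the Lyapunov approach of Venkataramanan and Lin (2013). Lemmas 3 and 4 adapt these ideas to open markets with abandonment. A reduction needs error terms that are polynomial in the size of the network, so we give direct non-asymptotic proofs.

**Dense subgraphs.** The dual of our linear program is the fractional version of the dense partition problem of Darlay et al. (2012). Theorem 2 uses the reduction of Manurangsi (2026) to Densest $k$-Subgraph. Its last step is a list version of Selman's (1979) argument that a selector for satisfiability yields a decision procedure.

## 2. Modeling Approach

**Notation.** For a vector $x$ and a set $S$, let $x(S)=\sum_{i\in S}x_i$. We write $[k]=\{1,\dots,k\}$, and $\log$ denotes the binary logarithm.

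**Arrivals, sojourn times and costs.** We use the model of Aouad and Sarıtaç (2022) with a common abandonment rate, normalized to one. The market starts empty. Agents of type $i$ arrive by an independent Poisson process of rate $\lambda_i$, and each stays for an independent exponential time of mean one unless matched earlier. Matching types $i$ and $j$ costs $c(i,j)\in[0,\infty]$, where an infinite cost forbids the match. An abandonment of type $i$ costs $c_a(i)\ge0$.

A policy $\pi$ may use the past and its own randomness, but it sees neither future arrivals nor remaining sojourn times. If $C^\pi_t$ is its cost up to time $t$, we set
$$c^\pi=\limsup_{t\to\infty}\frac{\mathbb E[C_t^\pi]}{t},\qquad c^*=\inf_\pi c^\pi .$$
The triangle inequality, which we do not impose, consists of the conditions $c(i,k)\le c(i,j)+c(j,k)$ and $c_a(j)\le c_a(i)+c(i,j)$.

**Lemma 1.** *Let $\Lambda$ be the total arrival rate. For arbitrary costs, the policy that never matches costs at most $(\Lambda+1)e^{\Lambda}c^*$.*

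*Proof.* This policy costs $\sum_i\lambda_ic_a(i)$. The number of agents whose sojourn times have not elapsed is Poisson with mean at most $\Lambda$. An arriving agent therefore finds nobody present with probability at least $e^{-\Lambda}$. She then abandons before the next arrival with probability $1/(\Lambda+1)$. Every policy pays the penalty of such an agent. $\square$

**Loss instances.** A *loss instance* has supplier types $i\in I$ with rates $\lambda_i$ and customer types $j$ with rates $\gamma_j$. Type $j$ can be matched at zero cost with a nonempty set $\partial(j)\subseteq I$, and all other matches are forbidden. The abandonment penalty is one for customers and zero for suppliers.

Let $Q_i(t)$ be the number of waiting type-$i$ suppliers and $W(t)$ the total number of waiting customers. The expected cost during an interval is the integral of $\mathbb E[W(t)]$ over it. For $S\subseteq I$, define the *captive demand* and the *surplus* by
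$$\gamma(S)=\sum_{j:\,\partial(j)\subseteq S}\gamma_j,\qquad \Delta(S)=\lambda(S)-\gamma(S).$$

A *unit instance* is a loss instance whose arrival rates all equal one. A loss instance with integer rates summing to $n$ is equivalent to a unit instance with $n$ types, obtained by splitting each type into clones of rate one. Indeed, the clone index is an independent label that a policy can either ignore or generate itself.

**Efficient policies.** An *efficient policy* is a single randomized algorithm that receives a unit instance and is then told of each arrival and abandonment. It chooses its matches after each event, and it processes the first $j$ events in time polynomial in $n$ and $j$.

Such a policy could spend an exponentially long transient on exhaustive search without affecting $c^\pi$. Our statements about policies therefore concern the *cost after warm-up $T$*,
$$c_T^\pi=\sup_{t\ge T}\mathbb E[C^\pi_{t+1}-C^\pi_t]\ \ge\ c^\pi,$$
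with $T$ polynomial in $n$. Our statements about estimating $c^*$ involve no such convention.

**Observation times.** Let $\sigma$ be a random time independent of the market and the policy, and let $\xi$ be an independent exponential variable of mean one. The *loss level* of $\pi$ at $\sigma$ is
$$\ell=\max\{\mathbb E[W(\sigma)],\ \mathbb E[W(\sigma+\xi)]\}.$$
Conditioning on $\xi$, and using that $\mathbb E[W(t)]$ is bounded, gives
$$\ell\le c_T^\pi\ \text{ if }\sigma\sim\mathrm{Unif}[T,T+1],\qquad \limsup_{T\to\infty}\ell\le c^\pi\ \text{ if }\sigma\sim\mathrm{Unif}[0,T].\tag{1}$$

## 3. Linear Programming Benchmark

Let $H=(V,E)$ be a hypergraph with at least one hyperedge, all hyperedges being nonempty. Let $m(U)$ be the number of hyperedges contained in $U\subseteq V$. Our benchmark is the *density program*
$$(DP)\qquad \tau(H)=\min\Big\{z(V):\ z\ge0,\quad z(U)\ge \frac{m(U)}{|U|}\ \text{ for all }\emptyset\ne U\subseteq V\Big\}.$$

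We record three elementary properties.

- For every partition of $V$, the value $\tau(H)$ is at least the sum of $m(U)/|U|$ over the parts. In particular, $\tau(H)\ge|E|/|V|$.
- Placing one unit on a vertex of each hyperedge shows that $\tau(H)\le|E|$.
- A vector is feasible for a disjoint union if and only if it is feasible on each component, since $\sum_b m(U_b)/|U_b|\ge\sum_b m(U_b)/\sum_b|U_b|$. Hence $\tau$ is additive over disjoint unions.

**The market of a hypergraph.** Fix integers $K\ge\max\{100,|V|,|E|\}$ and $N\ge K^{50}$. Write
$$M=K^7,\qquad \kappa=N/K^2,\qquad \tau=\tau(H)\in[1/K,K].$$
The *base instance* has the following types, where $a\in[M]$, $v\in V$ and $h\in E$.

| Type | Rate | Compatible suppliers |
|---|---|---|
| Vertex supplier $(a,v)$ | $K^3$ | |
| Dedicated supplier $(a,h)$ | $K^7+2$ | |
| Hyperedge customer $[a,h]$ | $K^7$ | $(a,h)$ and all $(a,v)$ with $v\in h$ |
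| One flexible customer type | $M(\lvert V\rvert K^3-K^2)$ | all vertex suppliers |

Its total rate $L$ is at most $K^{16}$. The instance $\mathcal I(H,K,N)$ is obtained by multiplying every arrival rate by $N$. It is equivalent to a unit instance with $n=NL$ types.

**Stock profiles.** Assign each hyperedge to one of its vertices. Given a policy and an observation time $\sigma$, count the suppliers waiting at time $\sigma$ whose type is $(a,v)$, or $(a,h)$ with $h$ assigned to $v$, for some $a\in[M]$. Let $p_v$ be the expectation of this count divided by $NM(K^2+3K)$. We call $p$ the *stock profile*.

Suppose the policy is efficient and $\sigma\sim\mathrm{Unif}[T,T+1]$. Then $p$ can be estimated within $\ell_1$-distance $\delta$, with probability $1-\delta$, in time polynomial in $n$, $T$ and $1/\delta$. It suffices to average independent simulations and apply Chebyshev's inequality, since every count is dominated by a Poisson variable of mean $n$.

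**Lemma 2.** *The instance $\mathcal I(H,K,N)$ has the following properties.*

*(a) Some policy satisfies $c_N^\pi\le\exp(-(1-8/K)\kappa/\tau)$.*

*(b) Suppose a policy and an observation time have loss level $\ell\le\exp(-\kappa/u)$, where $0<u\le K^2$. Then $p(V)\le1$, and $(1+6/K)\,u\,p$ is feasible for $(DP)$.*

*(c) We have $(1-8/K)\,\kappa/\tau\le\ln(1/c^*)\le(1+6/K)\,\kappa/\tau$.*

The proof has three steps. Step 1 shows that small losses require a large mean stock in every set of suppliers. Step 2 gives a policy that nearly meets this requirement. Step 3 applies both to the market above.

Steps 1 and 2 hold for any base loss instance whose rates are positive integers with sum $L\ge2$, and which satisfies $\Delta(S)>0$ for all nonempty $S$. Throughout, $\lambda$, $\gamma$ and $\Delta$ refer to the base rates, while the market runs at $N$ times these rates.

### 3.1. Step 1: Lower bound for arbitrary policies

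**Lemma 3.** *Fix a policy and an observation time $\sigma$ with loss level $\ell$, and let $y_i=\mathbb E[Q_i(\sigma)]/N$. Then $y(I)\le\Delta(I)+\ell/N$. Moreover, every $S\subseteq I$ with $\gamma(S)>0$ satisfies*
$$\ln\frac1\ell\ \le\ N\,y(S)\,\frac{\Delta(S)}{\gamma(S)}+3L^2+\ln N .$$

*Proof.* Matches do not change $\sum_iQ_i-W$. The expectation $f(t)$ of this difference thus solves $f'=N\Delta(I)-f$ with $f(0)=0$. It never exceeds $N\Delta(I)$, which proves the first assertion.

For the second, abbreviate $\lambda(S),\gamma(S),\Delta(S)$ to $\lambda,\gamma,\Delta$. Let $Z$ be the number of waiting suppliers with types in $S$, minus the number of waiting customers whose type $j$ has $\partial(j)\subseteq S$. No match increases $Z$. Arrivals and abandonments raise it by one at rate at most $N\lambda+W$, and lower it by one at rate at least $N\gamma$. Define
$$r=\frac{N\gamma}{N\lambda+L},\qquad \psi(z)=r^{\max\{z+1,0\}}\in(0,1].$$
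The function $\psi$ is nonincreasing, so no match decreases $\psi(Z)$. We bound the drift of $\psi(Z)$ due to arrivals and abandonments in two cases.

*Case 1: $W=0$.* Here $Z\ge0$, and the drift is at least
$$\psi(Z)\big[N\lambda(r-1)+N\gamma(r^{-1}-1)\big]=\psi(Z)(1-r)L\ge\psi(Z),$$
because $1-r\ge\Delta/\lambda\ge1/L$.

*Case 2: $W\ge1$.* The drift is at least $-(NL+W)\ge\psi(Z)-3NL\,W$.

It follows that $e^{-t}\,\mathbb E[\psi(Z(t))]+3NL\int_0^te^{-s}\,\mathbb E[W(s)]\,ds$ is nondecreasing in $t$. Comparing it with its limit gives
$$\mathbb E[\psi(Z(t))]\le3NL\cdot\mathbb E[W(t+\xi)].$$
Now average over $t=\sigma$. Since $Z\le\sum_{i\in S}Q_i$, Jensen's inequality yields $r^{Ny(S)+1}\le3NL\,\ell$. As $\ln(1/r)\le(\Delta+L/N)/\gamma$, we obtain
$$\ln\frac1\ell\le\ln(3NL)+(Ny(S)+1)\frac{\Delta+L/N}{\gamma}\le Ny(S)\frac\Delta\gamma+L^2+2L+\ln(3NL).$$
The last step uses $y(S)\le L$, $\Delta\le L$ and $\gamma\ge1$. Finally, $L^2+2L+\ln(3L)\le3L^2$. $\square$

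### 3.2. Step 2: A balancing policy

**Lemma 4.** *Let $x\in[1,\infty)^I$ and $\theta,\eta\in(0,1]$ satisfy*
$$x(S)\big(\Delta(S)-x(S)\big)\ge(1+\eta)\,\theta\,\lambda(S)\qquad\text{for all }\emptyset\neq S\subseteq I.\tag{2}$$
*Let $\beta=\eta\theta^2/(22L^2)$ and suppose that $N\ge1/\beta$. Then some policy satisfies*
$$\mathbb E[W(t)]\le3(NL)^2\beta^{-1/\beta}e^{-\theta N}\qquad\text{for all }t\ge N.$$

*Proof.* Note that (2) implies $x(S)\le\lambda(S)\le L$.

*Matching policy.* The policy keeps a reserve of $\nu_i\le\lfloor Nx_i\rfloor$ suppliers of type $i$. An arriving supplier joins the reserve unless it is full, in which case she is never matched. Define
$$\Phi(\nu)=\Big(\sum_{i}e^{-\beta\nu_i/x_i}\Big)^{\theta/\beta},\qquad \rho_i=\frac{e^{-\beta\nu_i/x_i}}{\sum_ke^{-\beta\nu_k/x_k}},\qquad g_i=\frac{\theta\rho_i}{x_i}.$$
An arriving customer of type $j$ selects a type $i\in\partial(j)$ with the smallest $g_i$. She is matched from that reserve if $\nu_i>0$, and is never matched otherwise. The vector $\nu(t)$ is a finite Markov chain, whose generator we denote by $\mathcal G$.

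*Drift.* Use $1+w\le e^w$, and then $e^{w}-1\le w+w^2$ for $|w|\le1$. When $\nu_i$ changes by $\pm1$, the function $\Phi$ is multiplied by
$$\big(1+\rho_i(e^{\mp\beta/x_i}-1)\big)^{\theta/\beta}\le e^{\mp g_i+\beta}\le e^{\mp g_i}+5\beta,$$
where we also used $g_i\le\rho_i\le1$.

Reserve $i$ loses suppliers to abandonment at rate at most $Nx_i$, and the total rate of arrivals and reserve abandonments is at most $2NL$. An arrival at a full reserve causes a relative change of $0\le(e^{-g_i}-1)+\rho_i$. Therefore
$$\frac{\mathcal G\Phi}{N\Phi}\le F(g)+10\beta L+L\max_{i\text{ full}}\rho_i,\tag{3}$$
where an empty maximum is zero and
$$F(g)=\sum_i\lambda_i(e^{-g_i}-1)+\sum_ix_i(e^{g_i}-1)+\sum_j\gamma_j\big(e^{\min_{i\in\partial(j)}g_i}-1\big).$$
The next claim is proved in Appendix A.1.

**Claim 1.** *If $g\ge0$ and $\sum_ix_ig_i=\theta$, then $F(g)\le-\eta\theta^2/L=-22\beta L$.*

Let $\Phi_0=e^{-\theta(N-1)}\beta^{-\theta/\beta}$. A full reserve has $\nu_i\ge(N-1)x_i$. Hence, if $\Phi\ge\Phi_0$, every full reserve has
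$$\rho_i\le e^{-\beta(N-1)}\Phi^{-\beta/\theta}\le\beta,$$
and (3) gives $\mathcal G\Phi\le-11\beta LN\Phi\le-2\Phi$. If $\Phi<\Phi_0$, we use $\rho_i\le1$ instead. In both cases $\mathcal G\Phi\le-2\Phi+NL\Phi_0$. Since $\Phi(0)\le L^{1/\beta}$, it follows that
$$\mathbb E[\Phi(\nu(t))]\le e^{-2t}L^{1/\beta}+NL\Phi_0/2 .$$

*Losses.* A customer is left unmatched only if some reserve is empty, and then $\Phi\ge1$. Hence
$$\mathbb E[W(t)]\le NL\int_0^te^{-(t-s)}\,\mathbb E[\Phi(\nu(s))]\,ds\le NL\big(e^{-t}L^{1/\beta}+NL\Phi_0/2\big).$$
The lemma follows from $t\ge N$, $L\le1/\beta$ and $\Phi_0\le e\cdot\beta^{-1/\beta}e^{-\theta N}$. $\square$

### 3.3. Step 3: Proof of Lemma 2

Let $z^*$ be an optimal solution of $(DP)$, and define the targets
$$x_{(a,h)}=1,\qquad x_{(a,v)}=1+(K^2-2K)\,z^*_v/\tau\ \le K^2 .$$
The following claim, proved in Appendix A.2, translates the constraints of $(DP)$ into condition (2). It also shows that all surpluses are positive, as Steps 1 and 2 require.

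**Claim 2.** *Every nonempty set $S$ of supplier types satisfies*
$$x(S)\big(\Delta(S)-x(S)\big)\ge\frac{\lambda(S)}{(1+6/K)K^2\tau}.$$

*Part (a).* Take $\eta=1/K$ and $\theta=(1-7/K)/(K^2\tau)$. By Claim 2, condition (2) holds, because $(1+1/K)(1-7/K)(1+6/K)\le1$.

We have $1/(2K^3)\le\theta\le1$, so $1/\beta\le88K^{39}\le K^{40}\le N$. The logarithm of the prefactor in Lemma 4 is then at most
$$K^{42}+2\ln N\le N/K^4\le\kappa/(K\tau).$$
Since $\theta N=(1-7/K)\kappa/\tau$, part (a) follows.

*Part (b).* We have $\Delta(I)=M(K^2+2|E|)$ and $\ell\le1$. Lemma 3 thus gives $y(I)\le M(K^2+3K)$, that is, $p(V)\le1$.

Fix $U\subseteq V$ with $m(U)\ge1$. For $a\in[M]$, let $S_a$ consist of the types $(a,v)$ with $v\in U$ and $(a,h)$ with $h\subseteq U$. Then
$$\gamma(S_a)=K^7m(U),\qquad \Delta(S_a)=K^3|U|+2m(U)\le(1+1/K)K^3|U|.$$
The error term of Lemma 3 satisfies $3L^2+\ln N\le N/K^5\le\kappa/(Ku)$. Therefore
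$$y(S_a)\ge\frac{(1-1/K)\kappa}{Nu}\cdot\frac{\gamma(S_a)}{\Delta(S_a)}\ge\frac{1-1/K}{1+1/K}\cdot\frac{K^2\,m(U)}{u\,|U|}.$$
Every hyperedge inside $U$ is assigned to a vertex of $U$. Hence
$$p(U)\ge\frac{\sum_ay(S_a)}{M(K^2+3K)}\ge\Big(1-\frac5K\Big)\frac{m(U)}{u\,|U|}.$$
It remains to note that $(1+6/K)(1-5/K)\ge1$.

*Part (c).* The first inequality follows from (a). If the second failed, some policy would have $c^\pi<\exp(-\kappa/u)$ for some $u<\tau/(1+6/K)$. By (1), part (b) would apply with $\sigma$ uniform on a long enough interval $[0,T]$. It would give a feasible solution of $(DP)$ of value less than $\tau$, which is impossible. $\square$

## 4. Hardness of Cost Minimization

**Theorem 1.** *Fix $\varepsilon\in(0,1)$, and consider unit instances with $n$ types.*

*(i) It is NP-hard to approximate $c^*$ within a factor $\exp(n^{1-\varepsilon})$.*

*(ii) Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, there is no efficient policy $\pi$ and polynomial $T$ such that $c^\pi_{T(n)}\le\exp(n^{1-\varepsilon})\,c^*$ on every instance.*

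We first show that $\tau$ detects cliques. We then recover $\tau$ either from an estimate of $c^*$ or from the stock that a policy devotes to one isolated edge.

### 4.1. Step 1: Cliques and the density program

Let $G$ be a graph on $w$ vertices and let $3\le k\le w$. Let $H_0$ be the Cartesian product of $G$ with a complete graph on $k-1$ vertices. Its vertices are the pairs $(v,b)$ with $v\in V(G)$ and $b\in[k-1]$. Each *fiber* $\{v\}\times[k-1]$ is a clique, each *layer* $V(G)\times\{b\}$ is a copy of $G$, and there are no other edges.

Let $H$ be the disjoint union of $H_0$ and a single edge $h_0$, and put $\tau_0=w(k-2)/2+1/2$.

**Lemma 5.** *If $G$ has no $k$-clique, then $\tau(H)=\tau_0$. Otherwise, $\tau(H)\ge\tau_0+1/2$.*

*Proof.* The edge $h_0$ contributes $1/2$. The partition into fibers gives $\tau(H_0)\ge w(k-2)/2$.

Every clique of $H_0$ lies in a fiber or in a layer. So if $G$ has no $k$-clique, neither does $H_0$. Turán's theorem then gives $m(U)\le\frac{k-2}{2(k-1)}|U|^2$ for every $U\subseteq V(H_0)$. The constant vector $\frac{k-2}{2(k-1)}$ is therefore feasible for $H_0$, and its value is $w(k-2)/2$.

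If $G$ has a $k$-clique, repartition the $k$ fibers above it into $k-1$ cliques of size $k$. The sum of the densities of the parts increases by $((k-1)^2-k(k-2))/2=1/2$. $\square$

### 4.2. Step 2: Proof of Theorem 1

Let $B$ be the number of vertices plus the number of edges of $H$, so that $1/2\le\tau_0\le\tau\le B$. Take $K=1000B^2$ and $N=K^{\lceil50/\varepsilon\rceil}$. The unit instance equivalent to $\mathcal I(H,K,N)$ can be built in polynomial time, and
$$n^{1-\varepsilon}\le NK^{16}/N^{\varepsilon}\le N/K^4\le\kappa/(K\tau).\tag{4}$$
By Lemma 5, either $1/\tau=1/\tau_0$, or $1/\tau$ is smaller than $1/\tau_0$ by at least $1/(4B^2)=250/K$. An estimate of $1/\tau$ with additive error below $125/K$ thus decides whether $G$ has a $k$-clique.

*Part (i).* Let $\hat c$ be within a factor $\exp(n^{1-\varepsilon})$ of $c^*$. Lemma 2(c) and (4) give
$$\Big|\frac{\ln(1/\hat c)}{\kappa}-\frac1\tau\Big|\le\frac9{K\tau}\le\frac{18}K .$$

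*Part (ii).* Suppose that $\pi$ and $T$ exist, and let $\sigma\sim\mathrm{Unif}[T(n),T(n)+1]$. By (1), (4) and Lemma 2(a), the loss level is at most $\exp(-(1-9/K)\kappa/\tau)$. Apply Lemma 2(b) with $u=\tau/(1-9/K)$. It shows that $p(V)\le1$ and that $(1+17/K)\,\tau\,p$ is feasible. Restricting this solution to $h_0$ and to $H_0$, we get
$$p(h_0)\ge\Big(1-\frac{17}K\Big)\frac1{2\tau},\qquad p(V(H_0))\ge\Big(1-\frac{17}K\Big)\Big(1-\frac1{2\tau}\Big).$$
Together with $p(V)\le1$, these bounds imply $|2p(h_0)-1/\tau|\le34/K$. Simulation estimates $p(h_0)$ within $1/K$ in randomized polynomial time. This places the clique problem in BPP. $\square$

**Remark 1: The warm-up does not cause the gap.** Part (ii) uses $c^*$ only through the upper bound of Lemma 2(a), which some policy meets from time $N\le n$ onward. It therefore remains true if $c^*$ is replaced by $\inf_\pi c^\pi_n$, the best cost achievable after warm-up $n$. The same holds for Theorem 2(ii) below.

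**Remark 2: Impatient customers.** The policy of Lemma 4 matches customers only on arrival. Conversely, a policy for customers who cannot wait can be run in our market at the same long-run cost. Thus Lemma 2(c), and with it Theorems 1(i) and 2(i), also hold when unmatched customers leave at once. This is the bipartite-asymmetric setting, in which Aouad and Sarıtaç obtain a $(1-1/e)$-approximation for rewards.

## 5. Hardness of the Loss Exponent

We use Almost-ETH (Manurangsi 2026) in the following form: there is no $\delta>0$ for which 3SAT with $s$ clauses can be decided in time $O(2^{s^{1-\delta}})$. Its randomized form makes the same assertion for bounded-error algorithms.

**Theorem 2.** *Fix $\varepsilon\in(0,1)$, let $R(n)=2^{(\log n)^{1-\varepsilon}}$, and consider unit instances with $n$ types and $c^*\le1/2$.*

*(i) Under Almost-ETH, no polynomial-time algorithm approximates $\ln(1/c^*)$ within a factor $R(n)$.*

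*(ii) Under randomized Almost-ETH, there is no efficient policy $\pi$ and polynomial $T$ such that $c^\pi_{T(n)}\le(c^*)^{1/R(n)}$ on every such instance.*

For a graph $G$ and $2\le k\le|V(G)|$, let $d_k(G)$ be the largest number of edges spanned by $k$ vertices, divided by $\binom k2$. We rely on the following result.

**Theorem (Dinur 2007; Manurangsi 2026, Theorems 6 and 7).** *Fix $\alpha\in(0,1/5)$. Given a large enough integer $s$ and a 3-CNF formula with at most $s$ clauses, one can compute a pair $(G,k)$ in deterministic time $2^{s^{1-\alpha+o(1)}}$ with the following property. If the formula is satisfiable, then $d_k(G)=1$. Otherwise, $d_k(G)\le2^{-s^{1-5\alpha}}$.*

The parameters are obtained as follows. Dinur's reduction yields a bounded-degree gap formula on $v\le s^{1+o(1)}$ variables, and taking disjoint copies ensures $v\ge s$. Manurangsi's graph with parameter $t=\lceil v^{1-\alpha}\rceil$ has $2^t\binom vt$ vertices. With $k=\binom vt$, its density in the unsatisfiable case is $2^{-\Omega(t^4/v^3)}$.

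### 5.1. Step 1: Spreading a dense subgraph

One small dense subgraph has little effect on $\tau$. We therefore overlay many copies of the graph so that the dense sets cover all vertices evenly.

**Lemma 6.** *Given $(G,k)$ and a prime $q\ge2|V(G)|$, one can build in time polynomial in $q$ a hypergraph $H$ such that*
$$q^2d_k(G)/16\le\tau(H)\le q^2d_k(G)/2+1 .$$

*Proof.* Write $d=d_k(G)$. Add a set $A$ of $k$ new vertices to $G$, and replace every edge $h$ by the hyperedge $h\cup A$. Pad with isolated vertices to obtain a hypergraph $H_0$ on the vertex set $\mathbb F_q$.

Every set $X$ contains at most $d\binom{|X|}2$ hyperedges of $H_0$. To see this, we may assume $A\subseteq X$, so that $|X|\ge k$. If $X\cap V(G)$ has at most $k$ vertices, it spans at most $d\binom k2$ edges of $G$. If it has more, averaging over its $k$-subsets shows that it spans at most a fraction $d$ of its pairs.

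We now define a hypergraph $H'$ on $\mathbb F_q^2$. On each line $\{(t,bt+c):t\in\mathbb F_q\}$, place a copy of $H_0$ in which the point $(t,bt+c)$ plays the role of the vertex $t+b$.

*Upper bound.* Two points lie on at most one common line, so $m(U)\le d\binom{|U|}2$ for all $U$. The constant vector $d/2$ is therefore feasible, and its value is $q^2d/2$.

*Lower bound.* Each point lies on one line of each slope $b$, so it plays every role exactly once. Let $X^*$ be the union of $A$ and a densest $k$-set of $G$. The $q^2$ copies of $X^*$ cover each point exactly $2k$ times. Each copy $U$ has $m(U)/|U|\ge d(k-1)/4$. Summing their constraints gives $2k\,z(\mathbb F_q^2)\ge q^2d(k-1)/4$, and hence $z(\mathbb F_q^2)\ge q^2d/16$.

Finally, let $H$ be $H'$ together with a new vertex that forms a singleton hyperedge. This ensures that $H$ has a hyperedge, and it adds one to the optimal value. $\square$

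### 5.2. Step 2: Proof of Theorem 2

Set $\alpha=\varepsilon/6$ and let $s$ be large. Choose a prime $q=2^{s^{1-\alpha+o(1)}}$, depending only on $s$, that is at least $2^{s^{1-\alpha}}$ and at least twice the order of any graph the cited theorem can produce. That theorem and Lemma 6 map each formula $\varphi$ with at most $s$ clauses to a hypergraph $H_\varphi$ with
$$\tau(H_\varphi)\ge\frac{q^2}{16}\ \text{ if $\varphi$ is satisfiable},\qquad \tau(H_\varphi)\le\frac{q^2}{16\,\Gamma}\ \text{ otherwise},\tag{5}$$
where $\Gamma=2^{s^{1-5\alpha}}/16$.

Let $R=\lceil2^{s^{1-\varepsilon}}\rceil$. For large $s$, the gap $\Gamma$ exceeds any fixed power of $sR$. For each hypergraph $H=(V,E)$ considered below, we use $\mathcal I(H,K,N)$ with $K=\max\{100,|V|,|E|,2R\}$ and $N=K^{50}$. These instances have $n\le2^{s^{1-\alpha+o(1)}}\le2^s$ types, so $R(n)\le R$. They have $c^*\le1/2$ by Lemma 2(c).

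*Part (i).* Take $H=H_\varphi$. By Lemma 2(c), an approximation of $\ln(1/c^*)$ within a factor $R$ determines $\tau(H_\varphi)$ within a factor $2R$. Since $\Gamma>4R^2$, this decides $\varphi$ by (5). The running time is $2^{s^{1-\alpha+o(1)}}$, contradicting Almost-ETH.

*Part (ii).* Suppose that $\pi$ and $T$ exist. We show that the policy, by the way it divides its stock among several formulas, points to a satisfiable one.

Let $J=9Rs$. Consider a list of at most $2J$ formulas with at most $s$ clauses each, at least one of which is satisfiable. Let $H$ be the disjoint union of their hypergraphs. Since $2J\le\Gamma$, the bounds (5) show that the satisfiable formulas account for at least half of $\tau=\tau(H)$.

Let $\sigma\sim\mathrm{Unif}[T(n),T(n)+1]$. By (1) and Lemma 2(a), we may apply Lemma 2(b) with $u=R\tau/(1-8/K)\le K^2$. Thus $p(V)\le1$ and $2R\tau p$ is feasible. The components of the satisfiable formulas consequently carry $p$-mass at least $1/(4R)$.

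By simulation, compute a nonnegative estimate of $p$ within $\ell_1$-distance $1/(8R)$, with failure probability at most $1/(10s)$. Normalize it to a probability distribution on the list. When the estimate is accurate, this distribution gives mass at least $1/(9R)$ to satisfiable formulas. Among $J$ independent draws, one is then satisfiable with probability at least $1-e^{-s}$. We have thus shortened the list from $2J$ to $J$ formulas while keeping a satisfiable one.

Now let $\varphi$ have at most $s/4$ clauses, and hence at most $3s/4$ variables. Start with the list containing only $\varphi$. For each variable in turn, replace every formula on the list by the two formulas obtained by adding a unit clause that fixes this variable. Then shorten the list as above. At the end, each formula specifies a full assignment, and we accept if one of these assignments satisfies $\varphi$.

An unsatisfiable formula is never accepted. A satisfiable one is rejected with probability at most $s(e^{-s}+1/(10s))<1/3$. The running time is $2^{s^{1-\alpha+o(1)}}$, contradicting randomized Almost-ETH. $\square$

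## 6. Concluding Remarks

Suppose that all arrival and abandonment rates equal one. With the triangle inequality, the optimal cost can be approximated within a factor of 3. Without it, the best polynomial-time ratio lies between $\exp(n^{1-\varepsilon})$ and $(n+1)e^n$, unless $\mathrm P=\mathrm{NP}$. Any extension of the guarantee of Aouad and Sarıtaç must therefore retain some restriction on the instances or relax the objective.

**Open question 1: The remaining gap.** Is it NP-hard to approximate $c^*$ within $e^{\delta n}$ for some constant $\delta>0$? In our markets $\ln(1/c^*)$ is a vanishing fraction of $n$, so a different construction would be needed.

**Open question 2: Slowly converging policies.** Our lower bounds for policies assume a polynomial warm-up. We do not know whether an efficiently computable stationary policy that converges exponentially slowly can attain a much better long-run ratio.

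## Appendix A: Additional Proofs

### A.1. Proof of Claim 1

Number the supplier types so that $g_1\ge\dots\ge g_{|I|}$, and set $g_{|I|+1}=0$. Let $S_k=[k]$, $t_k=\theta/x(S_k)$ and $a_k=(g_k-g_{k+1})/t_k\ge0$. Then
$$g=\sum_ka_k\,t_k\mathbf 1_{S_k},\qquad \sum_ka_k=\frac1\theta\sum_ix_ig_i=1 .$$
On the cone of vectors with this ordering, each minimum in the definition of $F$ is a fixed coordinate. Hence $F$ is convex on that cone, and it suffices to bound $F(t\mathbf 1_S)$ for $t=\theta/x(S)$.

Condition (2) reads $\Delta(S)-x(S)\ge(1+\eta)\,t\,\lambda(S)$. Using $e^{-t}\ge1-t$, we obtain
$$\begin{aligned}
F(t\mathbf 1_S)&=(e^t-1)\big(\gamma(S)+x(S)-\lambda(S)e^{-t}\big)\\
&\le(e^t-1)\big(t\lambda(S)-\Delta(S)+x(S)\big)\\
&\le-\eta\,t^2\lambda(S).
\end{aligned}$$
Finally, $x(S)\le\lambda(S)\le L$ gives $t^2\lambda(S)\ge\theta^2/x(S)\ge\theta^2/L$. $\square$

### A.2. Proof of Claim 2

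Suppose that $S$ contains $s$ vertex supplier types and $f$ dedicated supplier types. Let $f_0\le f$ be the number of hyperedge customer types $j$ with $\partial(j)\subseteq S$. Write $D=\Delta(S)-x(S)$. We show that $D>0$ and $\lambda(S)/(x(S)D)\le(1+6/K)K^2\tau$.

*Case 1: $S$ omits some vertex supplier.* The flexible customers are not captive, so $\gamma(S)=K^7f_0$ and $\Delta(S)\ge K^3s+2f$. Since $1\le x(S)\le K^2s+f$, we have
$$D\ge(K^3-K^2)s+f\ge1 .$$
Let $U_a=\{v:(a,v)\in S\}$. Then $s\ge|U_a|$ for every $a$, and the feasibility of $z^*$ gives
$$s\,x(S)\ge\frac{K^2-2K}{\tau}\sum_a|U_a|\,z^*(U_a)\ge\frac{K^2-2K}\tau\sum_am(U_a)\ge\frac{K^2-2K}{\tau}f_0 .$$
Combining the last two displays yields $x(S)D\ge(1-3/K)K^5f_0/\tau$. As $\lambda(S)=x(S)+D+\gamma(S)$, we conclude that
$$\frac{\lambda(S)}{x(S)D}=\frac1D+\frac1{x(S)}+\frac{K^7f_0}{x(S)D}\le2+\frac{K^2\tau}{1-3/K}\le\Big(1+\frac6K\Big)K^2\tau .$$
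The last inequality uses $K\tau\ge1$ and $K\ge100$.

*Case 2: $S$ contains every vertex supplier.* Now $\Delta(S)\ge MK^2+2f$, while
$$x(S)=M(|V|+K^2-2K)+f\ge MK^2/2 .$$
Thus $D\ge M(2K-|V|)\ge MK$. Moreover, $\lambda(S)\le M\big(K^4+K(K^7+2)\big)\le2MK^8$. Since $M=K^7$,
$$\frac{\lambda(S)}{x(S)D}\le\frac{4K^5}M\le1\le K^2\tau.\qquad\square$$
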